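# Effective tapers and the sampling error of localized ensemble Kalman updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the mean and variability of the Kalman gain when the forecast covariance is replaced by the Schur product of a sample covariance and a positive semidefinite taper. The setting is a single linear update with $n$ independent Gaussian members, and no spatial structure is assumed. On average, the finite ensemble acts like an infinite one with a different, *effective* taper, which solves an explicit matrix equation. The resulting formula for the expected posterior covariance has relative error at most $c\gamma^4\chi/n$, provided $n\ge c\gamma^4\chi\log(e\Lambda)$. Here $c$ is an absolute constant, $\gamma$ and $\chi$ are explicit system parameters, and $\Lambda$ is a condition number. The system dimension does not otherwise enter. When the signal-to-noise ratio and the taper diagonal are bounded, so are $\gamma$ and $\chi$, however wide the taper. The formula therefore covers sampling errors of order one, for which series expansions fail. Under the same condition on $n$, we obtain the true analysis error, the observation-space spread of the perturbed observations scheme, and inflation rules that correct the bias of the gain and of the spread. Examples show that neither $\chi$ nor the logarithm can be omitted.

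## 1. Introduction

The ensemble Kalman filter (enKf) [10,6] is routinely applied with about a hundred members to systems with many millions of variables. Two corrections make this possible. The sample covariance is multiplied entrywise by a taper [14,18], and the ensemble is inflated, or boosted [2]. Both are usually tuned by experiment, because the gain is a non-linear function of a large random matrix.

Furrer and Bengtsson [12] sought to replace this tuning by calculation. They found the exact mean squared error (MSE) of the tapered forecast covariance and derived tapers from it. For the analysis, which is the quantity of interest, the inverse in the gain confined them to low-order expansions with identity observation operator. Their expansion with a taper also requires a diagonal forecast covariance. Related perturbative theories are given in [21,11].

Later rigorous work on localization provides upper bounds, for one update [1] or for many [22,7,9]. These bounds are informative when the ensemble is large enough to estimate the localized covariance accurately. Hotta and Ota [16] point out that the information in the observations, measured by the degrees of freedom for signal (DFS), can be comparable to the ensemble size even within one localization region. The sampling error is then of order one. To our knowledge, no formula for the bias, spread or true error has been available in this regime for a general taper.

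This article provides such formulas for one update of a Gaussian ensemble. Under condition (10) below, $n$ members with taper $C$ behave on average like infinitely many members with the taper

$$T=C\,(I+W_TC/n)^{-1},$$

where $W_T$, defined in (5), records how the DFS are distributed over the state. The variability of the gain is described by one further, linear equation.

The equation for $T$ is an instance of the matrix Dyson equation of free probability [15]. Without a taper it reduces to the Marchenko–Pastur equation [20], for which dimension-free relative bounds are known [8]. The closest general result is that of Bandeira, Boedihardjo and van Handel [3, Theorem 2.8], which approximates the mean resolvent of any Gaussian matrix. Applied to the linearization used here, its error bound carries the fifth power of the condition number $\Lambda$, which is large when observations are dense and accurate. Our error bound does not contain $\Lambda$, and only $\log\Lambda$ appears in the hypothesis. We also obtain the second moments needed for the true error.

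The proof rests on a factorization of the linearized update in terms of creation and annihilation operators. Such operators are used for matrix concentration in [4]. The idea of controlling crossing terms is due to Tropp [23], and that of bounding them by the covariance of the entries is due to [3].

Section 2 formulates the problem and defines the effective taper. Section 3 contains the main results. Sections 4 and 5 apply them to the choice of ensemble size, taper and inflation. Section 6 shows that the conditions are needed, and Section 7 is a discussion. All proofs are in the Appendix.

## 2. Background and problem formulation

We write $A'$ for the transpose, $\circ$ for the Schur product, $\|A\|$ for the spectral norm and $\varrho(A)$ for the spectral radius. Symmetric matrices are compared in the positive semidefinite order, and $A=B\pm M$ means $-M\le A-B\le M$.

### 2.1. The tapered ensemble update

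Let $P\ge0$ be the $q\times q$ forecast covariance, $H$ an $r\times q$ observation operator, and $R>0$ the observation error covariance. With $S_0=HPH'+R$, the exact gain and analysis covariance are $K=PH'S_0^{-1}$ and $P^a=(I-KH)P$.

Let $x_1,\dots,x_n$ be independent $\mathcal N_q(0,P)$ vectors and $\hat P=n^{-1}\sum_i x_ix_i'$. (The centered sample covariance of $n+1$ members has the same law.) A *taper* is any deterministic matrix $C\ge0$. Its diagonal is unrestricted, so multiplicative inflation is included. Put

$$\hat B=\hat P\circ C,\qquad \hat S=H\hat BH'+R,\qquad \hat K=\hat BH'\hat S^{-1},\qquad \hat P^a=(I-\hat KH)\hat B. \tag{1}$$

Three covariances must be distinguished. The first is $\hat P^a$, called the propagated analysis covariance in [12].

The second is the true error covariance $\Sigma(\hat K)$ for a forecast error independent of the ensemble. For any gain $K_0$,

$$\Sigma(K_0)=(I-K_0H)P(I-K_0H)'+K_0RK_0'=P^a+(K_0-K)S_0(K_0-K)'. \tag{2}$$

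The third is the spread produced by perturbed observations,

$$\hat V=\frac1n\sum_i x_i^a{x_i^a}',\qquad x_i^a=(I-\hat KH)(b\circ x_i)+\hat Ke_i. \tag{3}$$

Here the $e_i\sim\mathcal N_r(0,R)$ are independent of each other and of the ensemble. The deterministic vector $b$ boosts the perturbations without changing the gain. The usual enKf has $b=\mathbf 1$, the vector of ones.

### 2.2. Motivating example

Take $P=H=R=I$, and let $C$ be a circulant correlation matrix with volume $v=q^{-1}\operatorname{tr}C^2$. The exact analysis variance is $1/2$. A second order expansion of $q^{-1}\mathrm E\operatorname{tr}\hat P^a$ gives $1/2-(1+v)/(8n)$, which is negative for $v\ge4n$.

The results below give instead

$$T=C\Big(I+\frac{C}{n(1+\tau)}\Big)^{-1},\qquad \tau=\frac{\operatorname{tr}T}{q},\qquad \zeta=\frac{\operatorname{tr}T^2}{qn(1+\tau)^2}. \tag{4}$$

The expected propagated variance and true error variance are

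$$\frac{\tau}{1+\tau}\qquad\text{and}\qquad\frac{1+\tau^2+2\zeta/(1-\zeta)}{(1+\tau)^2}.$$

Both formulas are accurate to $O(1/n)$, uniformly in $q$ and $C$, once $n$ exceeds a constant multiple of $\log(2+\|C\|)$. For a taper that separates the variables into groups of size $8n$, they give $0.11$ and $0.97$. The filter then reports high confidence while hardly improving the forecast.

### 2.3. Multivariate case

For $T\ge0$ define

$$B_T=P\circ T,\qquad S_T=HB_TH'+R,\qquad J_T=H'S_T^{-1}H,\qquad W_T=P\circ J_T. \tag{5}$$

An infinite ensemble with taper $T$ has gain $K_T=B_TH'S_T^{-1}$. We also write

$$\Psi_T(M)=(I-K_TH)M(I-K_TH)',\qquad \Omega_T=\Psi_T(B_T),$$

$$P^a_T=(I-K_TH)B_T=\Omega_T+K_TRK_T'.$$

We call $\delta(T)=\varrho(TW_T)$ the *local DFS*. For $T=\mathbf 1\mathbf 1'$ it is the usual DFS, $\operatorname{tr}(HK)$. If the system splits into independent blocks and $T$ is the corresponding block taper, it is the largest DFS of a block.

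The *effective taper* $T$ of $C$ is defined by

$$T=C\,(I+W_TC/n)^{-1}. \tag{6}$$

For an $r\times r$ matrix $S\ge0$, the *noise taper* $F=F(S)$ is defined by

$$F=\frac1n\,T\Big[P\circ\Big(H'S_T^{-1}\big\{S+H(P\circ F)H'\big\}S_T^{-1}H\Big)\Big]T. \tag{7}$$

**Proposition 1.** (a) *For each $C\ge0$, Eq. (6) has exactly one solution $T\ge0$. Iteration of (6) from $C$ decreases to it.*

(b) *The map $C\mapsto T$ is a bijection from all tapers onto $\{T\ge0:\delta(T)<n\}$, with inverse*

$$C=T\,(I-W_TT/n)^{-1}. \tag{8}$$

(c) *If $\delta(C)<n$, then $(1-\delta(C)/n)\,C\le T\le C$ and $\delta(T)\le\delta(C)$.*

(d) *Eq. (7) has exactly one symmetric solution. It is positive semidefinite and linear in $S$, and*

$$F(S_T)\le\frac{\delta(T)}{n-\varrho(HK_T)\,\delta(T)}\;T.$$

The next section relates these deterministic matrices to the random update.

## 3. Sample variability in tapered Kalman filter covariance matrices

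From now on $T$ is the effective taper of $C$, and $\delta=\delta(T)$.

### 3.1. Error parameters

Put $\kappa=\varrho\big(P(T\circ J_T)\big)$, and define

$$\chi=\max\{1,\min(\delta,\kappa)\},\qquad \gamma=1+\min\{t\ge0:F(S_T)\le tT\},$$

$$\Lambda=\max\{\varrho(R^{-1}S_T),\ n/(n-\delta)\}.$$

The factor $\gamma$ measures how strongly the update amplifies sampling noise. By Proposition 1(d),

$$\gamma\le\min\{n/(n-\delta),\ 1+\varrho(R^{-1}S_T)\}. \tag{9}$$

The parameter $\kappa$ can remain bounded while $\delta$ is of order $n$. Recall that $\|A\circ M\|\le\|M\|\max_j a_{jj}$ for $A\ge0$. Hence

$$\kappa\le\|P\|\,\|H'R^{-1}H\|\max_j c_{jj}$$

for every taper. Without a taper, $\kappa\le1$. If $P>0$ and $T$ has a constant positive diagonal, then $J_T\le B_T^{-1}$ gives $\kappa\le\|P\|\|P^{-1}\|$ for all $H$ and $R$.

Our hypothesis is

$$\varepsilon\log(e\Lambda)\le1,\qquad\text{where}\quad\varepsilon=c\,\gamma^4\chi/n \tag{10}$$

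and $c$ is the absolute constant fixed in the Appendix.

### 3.2. The gain and the propagated analysis covariance

**Theorem 2.** *Assume the model of Section 2.1 and condition (10). Then*

(a) $(\mathrm E\hat K-K_T)\,S_T\,(\mathrm E\hat K-K_T)'\le\varepsilon^2\,\Omega_T$;

(b) $\mathrm E\hat P^a=P^a_T\pm\varepsilon\,\Omega_T$;

(c) *whenever $0\le S\le\lambda S_T$,*

$$\mathrm E\,(\hat K-K_T)S(\hat K-K_T)'=\Psi_T\big(P\circ F(S)\big)\pm\varepsilon\lambda\,\Omega_T.$$

Since $\Omega_T\le P^a_T$, part (b) gives the expected propagated variance of every linear functional of the state to within a factor $1\pm\varepsilon$. This includes functionals whose posterior variance is far smaller than their prior variance. The theorem does not require $\hat B$ to be close to its mean, or $T$ to be close to $C$.

### 3.3. True error and MSE of analysis covariances

For $Q\ge0$ define

$$\Sigma_T^*(Q)=\Psi_T\big(Q+P\circ F(HQH'+R)\big)+K_TRK_T'. \tag{11}$$

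Let $\lambda_0=\varrho(S_T^{-1}S_0)$.

**Corollary 3.** *Assume (10). Let $K_0$ be deterministic, $0\le S\le\lambda S_T$, and $\Delta=(K_T-K_0)S(K_T-K_0)'$. Then*

$$\mathrm E\,(\hat K-K_0)S(\hat K-K_0)'=\Delta+\Psi_T\big(P\circ F(S)\big)\pm\varepsilon(\Delta+2\lambda\Omega_T). \tag{12}$$

*In particular,*

$$\mathrm E\,\Sigma(\hat K)=\Sigma^*_T(P)\pm\varepsilon\big(\Sigma(K_T)+2\lambda_0\Omega_T\big).$$

Thus the true error is that of the deterministic gain $K_T$, applied to a forecast with the additional error covariance $P\circ F(S_0)$.

When $H=R=I$ we have $\hat P^a=\hat K$. The trace of (12) then evaluates the MSE studied in [12]:

$$\mathrm E\operatorname{tr}(\hat P^a-P^a)^2=(1\pm\varepsilon)\operatorname{tr}(K_T-K)^2+\operatorname{tr}\Psi_T\big(P\circ F(I)\big)\pm2\varepsilon\operatorname{tr}\Omega_T.$$

This replaces the second order approximation [12, Eq. (17)] and does not require $P$ to be diagonal.

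### 3.4. Spread of the perturbed observations scheme

In (3), each member is updated with a gain that it helped to estimate. The next result quantifies this inbreeding [17].

**Theorem 4.** *Assume (10). Let $\xi=(I+CW_T/n)^{-1}b$ and $P_\xi=P\circ\xi\xi'$. For every weight matrix $0\le M\le R^{-1}$,*

$$\big|\operatorname{tr}MH\big(\mathrm E\hat V-\Sigma_T^*(P_\xi)\big)H'\big|\le\varepsilon\big\{\operatorname{tr}(J_TP_\xi)+2\operatorname{tr}(HK_T)\big\}.$$

In observation space, the spread therefore obeys the same formula as the true error, with the forecast error at site $j$ multiplied by $\xi_j$.

## 4. Choosing the ensemble size and the taper

### 4.1. Ensemble size

The first consequence involves only the nominal taper.

**Corollary 5.** *There is an absolute constant $c'$ with the following property. For any $P,H,R,C$, put $\varepsilon'=c'(1+\delta(C))/n$. If $\varepsilon'\log\{e\varrho(R^{-1}S_C)\}\le1$, then*

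$$(1-\varepsilon')P^a_C\le\mathrm E\hat P^a\le P^a_C,\qquad \mathrm E\,(\hat K-K_C)S_C(\hat K-K_C)'\le\varepsilon'\,\Omega_C.$$

An ensemble size proportional to one plus the local DFS thus suffices, up to a logarithm of the signal-to-noise ratio. There is no factor $\log q$, and the observations may be non-local.

### 4.2. Optimal taper for the analysis

The taper of [12, Section 4.1] is optimized for the forecast covariance, with the constraint of positive definiteness dropped. Formula (11) permits optimization for the analysis with the constraint retained.

**Corollary 6.** *Suppose $\|P\|\,\|H'R^{-1}H\|\le s$. Let $\mathcal C$ be any set of tapers with diagonal entries at most $\rho$ and norm at most $v$. There is $c_1=c_1(s,\rho)$ such that, for $n\ge c_1\log(2+v)$, condition (10) holds with $\varepsilon\le c_1/n$ for all $C\in\mathcal C$, and*

$$\sup_{C\in\mathcal C}\big\|\mathrm E\,\Sigma(\hat K)-\Sigma^*_T(P)\big\|\le c_1\|P\|/n.$$

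*Hence any minimizer of $\operatorname{tr}\Sigma_T^*(P)$ over $\mathcal C$ minimizes $q^{-1}\mathrm E\operatorname{tr}\Sigma(\hat K)$ to within $2c_1\|P\|/n$.*

The choice $v=\rho q$ places no restriction on the width of the taper. One may carry out the minimization in the variable $T$ and recover $C$ from (8), which avoids solving (6).

## 5. Covariance boosting

Boosting has two purposes: to remove the sampling bias of the gain, and to make the spread agree with the true error. They call for different corrections.

**Corollary 7.** (a) *Let $T\ge0$ be a prescribed taper with $\delta(T)<n$, and suppose it satisfies (10). If the update uses the boosted taper (8), then $\mathrm E\hat K$ and $\mathrm E\hat P^a$ agree with $K_T$ and $P_T^a$ to the accuracy of Theorem 2. If $\delta(T)\ge n$, then $T$ is not the effective taper of any $C$.*

(b) *Let $C$ be any taper for which (10) holds, and in (3) choose*

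$$b_j=1+\frac1n\sum_k c_{jk}\,(PJ_T)_{kk}. \tag{13}$$

*Then, for $0\le M\le R^{-1}$,*

$$\big|\operatorname{tr}MH\big(\mathrm E\hat V-\mathrm E\,\Sigma(\hat K)\big)H'\big|\le\varepsilon\operatorname{tr}(PJ_T)\le\varepsilon\lambda_0\operatorname{tr}R^{-1}H\,\mathrm E\Sigma(\hat K)\,H'.$$

The boosted taper in (a) is a scalar multiple of $T$ only when $T^{1/2}W_TT^{1/2}$ has a single eigenvalue on the range of $T$. This happens for $T=\mathbf 1\mathbf 1'$, where the factor is $n/(n-\operatorname{tr}HK)$. In general, (8) changes the shape of the taper.

The sum in (13) is a taper-weighted count of the DFS around site $j$. Without a taper, $b_j=n/(n-\delta)$, the correction factor of generalized cross-validation [13].

## 6. Sharpness of the conditions

The order $1/n$ in Theorem 2 cannot be improved. For $q=1$ and $P=H=R=C=1$, Taylor expansion gives $\mathrm E\hat K=\frac12-\frac1{4n}+O(n^{-2})$, whereas $K_T=\frac12-\frac1{8n}+O(n^{-2})$.

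**Proposition 8.** (a) *For each $n$ there is a system with $\gamma,\Lambda\le2$ and a vector $f$ such that $f'P^a_Tf=1/2$, while $f'(\mathrm E\hat P^a)f\to0.431\ldots$ as $n\to\infty$.*

(b) *For each $n$ there is a system with $\delta(C)\le1$ and $\varrho(R^{-1}S_C)=1+2^n$ such that*

$$\operatorname{tr}H\,\mathrm E\big[(\hat K-K_C)S_C(\hat K-K_C)'\big]H'\ge2^{n-1}\operatorname{tr}H\Omega_CH'.$$

By (a), the factor $\chi$ cannot be omitted. By (b), the logarithm in Corollary 5, and hence in (10), cannot be replaced by a function of smaller order.

## 7. Summary and discussion

Under (10), the sampling error of a tapered Gaussian update is described by two deterministic matrices. The effective taper gives the bias, and the noise taper gives the variance. Together they determine the propagated covariance, the true error and the observation-space spread.

The proofs of Proposition 1 and Theorem 2 use only the linearity of $x\mapsto\operatorname{diag}(x)$. They therefore apply to any localization $\hat B=\sum_{k,l}c_{kl}L_k\hat PL_l'$ with fixed matrices $L_k$, such as scale-dependent localization [5]. One replaces $\operatorname{diag}(x)$ by the matrix with columns $L_kx$. The operations $P\circ T$, $P\circ J$ and $T\circ J$ become $\sum t_{kl}L_kPL_l'$, $(\operatorname{tr}L_k'JL_lP)_{kl}$ and $\sum t_{kl}L_k'JL_l$, respectively.

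The results have three main limitations. They concern one update, and in a cycled filter the members are no longer independent or Gaussian. Like the rules in [12], the formulas involve $P$, which must be modeled or estimated. Finally, our constant $c$ is large and has not been optimized, so the bounds do not certify numerical accuracy at operational ensemble sizes.

## Appendix

We give two lemmas and then prove the results in the order of the text. Lemma 9 solves a linear system with a Gaussian skew-symmetric part. Lemma 10 puts the tapered update in that form. We write $|\cdot|$ for the Euclidean norm. For random vectors, $\langle y,z\rangle=\mathrm E\,y'z$ and $\|z\|^2=\langle z,z\rangle$.

**Lemma 9.** *Let $g_\alpha$ be finitely many independent standard normal variables, and let $X=\sum g_\alpha A_\alpha$ with real skew-symmetric $A_\alpha$. Put*

$$\eta(M)=\sum_\alpha A_\alpha'MA_\alpha,\qquad N_M=\sum_{k\ge0}\eta^k(M).$$

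*Let $\mathcal M$ be an $\eta$-invariant linear space of symmetric matrices containing $I$. Suppose that, for some $\Lambda\ge1$, $\Gamma\ge2$ and $\nu>0$:*

(i) $D=I-\eta(I)\ge\Lambda^{-1}I$;

(ii) $N_I\le\Gamma I$;

(iii) $\big|\sum_{\alpha,\beta}(A_\alpha y_\beta)'M(A_\beta y_\alpha)\big|\le\nu\|M\|\sum_\alpha|y_\alpha|^2$ *for all $M\in\mathcal M$ and all vectors $y_\alpha$.*

*Let $\varepsilon_0=2\cdot10^4\,\Gamma^4\nu$, and suppose $\varepsilon_0\log(e\Lambda)\le1$. For fixed vectors $u_\alpha$, put $u=\sum g_\alpha u_\alpha$, $\bar u=\sum A_\alpha'u_\alpha$ and $z=(D+X)^{-1}(u-\bar u)$. Then, for $M\in\mathcal M$,*

$$|\mathrm Ez|\le\varepsilon_0\|u\|,\qquad \big|\langle z,u\rangle-\|u\|^2\big|\le\varepsilon_0\|u\|^2,$$

$$\big|\langle z,Mz\rangle-\langle u,N_Mu\rangle\big|\le\varepsilon_0\|M\|\,\|u\|^2.$$

**Proof.** We may take $\|u\|=1$. Skew-symmetry and (i) give $\|(D+X)^{-1}\|\le\Lambda$ for every value of $g$.

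*Step 1: factorization.* Let $\mathcal H_k$ consist of the random vectors whose entries are combinations of Hermite polynomials in $g$ of total degree $k$. We use the following standard facts [19]. The $\mathcal H_k$ are mutually orthogonal. The derivative $\partial_\alpha$ lowers the degree by one, and its adjoint $\partial^*_\alpha=g_\alpha-\partial_\alpha$ raises it by one. Further, $\partial_\alpha\partial_\beta^*=1_{\alpha=\beta}+\partial_\beta^*\partial_\alpha$, and $\sum_\alpha\|\partial_\alpha y\|^2=k\|y\|^2$ on $\mathcal H_k$.

On polynomials define $\mathcal A=\sum A_\alpha\partial_\alpha^*$, so that $\mathcal A^*=\sum A_\alpha'\partial_\alpha$. Then $X=\mathcal A-\mathcal A^*$ and $\bar u=\mathcal A^*u$. For $M\in\mathcal M$,

$$\mathcal A^*M\mathcal A=\eta(M)+\mathcal V_M,\qquad \mathcal V_M=\sum_{\alpha,\beta}A_\alpha'MA_\beta\,\partial_\beta^*\partial_\alpha. \tag{14}$$

The operator $\mathcal V_M$ is self-adjoint and preserves degree. Condition (iii) with $y_\alpha=\partial_\alpha y$ shows that its norm on $\mathcal H_k$ is at most $k\nu\|M\|$. Taking $M=I$ in (14) gives

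$$D+X=(I-\mathcal A^*)(I+\mathcal A)+\mathcal V_I. \tag{15}$$

*Step 2: inverting the factors at low degree.* Put

$$m=\lfloor1/(32\Gamma^2\nu)\rfloor,\qquad \theta^2=1+1/(4\Gamma),\qquad \ell=1/(576\Gamma^3\nu).$$

Then $m\ge1/(64\Gamma^2\nu)$ and $\log\theta\ge1/(9\Gamma)$, so $\theta^{-m}\le e^{-\ell}$. The hypothesis gives $\ell\ge2\log\Lambda$ and $576\Gamma^4\nu\le1$. Using $e^{-\ell/2}\le1/\ell$ and $e^{-2\ell}\le1/\ell^2$, we obtain

$$\sup_k k\theta^{-k}\le4\Gamma,\qquad \Lambda\theta^{-m}\le576\,\Gamma^3\nu,\qquad \theta^{-2m}\le576\,\Gamma^2\nu. \tag{16}$$

Work on $\mathcal P=\bigoplus_{k\le m}\mathcal H_k$. Let $\mathcal B$ and $\mathcal V$ agree with $\mathcal A$ and $\mathcal V_I$ below degree $m$, and vanish on $\mathcal H_m$. The adjoint $\mathcal B^*$ is the restriction of $\mathcal A^*$ to $\mathcal P$.

Write $\|y\|_N^2=\langle y,N_Iy\rangle$. Since $\eta(N_I)=N_I-I\ge0$ and $m\nu\Gamma\le1/4$, Eq. (14) gives $\|\mathcal By\|_N^2\le\|y\|_N^2-\frac34\|y\|^2$. By (ii),

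$$\|\theta\mathcal By\|_N^2\le\|y\|_N^2-\tfrac12\|y\|^2. \tag{17}$$

If $|t|\le\theta$ and $h=(I-t\mathcal B)y$, it follows that

$$\tfrac12\|y\|^2\le\|y\|_N^2-\|y-h\|_N^2\le2\Gamma\|y\|\|h\|.$$

Thus $(I-t\mathcal B)^{-1}$ and its adjoint have norm at most $4\Gamma$.

*Step 3: approximate solution.* Let

$$z^\circ=(I+\mathcal B)^{-1}u=\sum_{k=1}^m z_k,\qquad z_k=(-\mathcal A)^{k-1}u\in\mathcal H_k.$$

Let $\Theta$ multiply $\mathcal H_k$ by $\theta^k$. Summing (17) over the vectors $(\theta\mathcal B)^ju$ gives

$$\|\Theta z^\circ\|^2\le2\theta^2\|u\|_N^2\le\tfrac94\Gamma. \tag{18}$$

Put $\mathcal K=(I+\mathcal B)^{-1}(I-\mathcal B^*)^{-1}\mathcal V$. The operator

$$\Theta\mathcal K\Theta^{-1}=(I+\theta\mathcal B)^{-1}(I-\theta^{-1}\mathcal B^*)^{-1}\mathcal V$$

has norm at most $16\Gamma^2m\nu\le1/2$. Hence $\tilde z=z^\circ-\mathcal K\tilde z$ has a solution in $\mathcal P$ with $\|\Theta\tilde z\|\le3\sqrt\Gamma$. By (16),

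$$\|\tilde z-z^\circ\|\le16\Gamma^2\|\mathcal V\tilde z\|\le16\Gamma^2\cdot4\Gamma\nu\cdot3\sqrt\Gamma=192\,\Gamma^{7/2}\nu.$$

By construction, $\{(I-\mathcal B^*)(I+\mathcal B)+\mathcal V\}\tilde z=u-\bar u$. By (15), the operator in braces equals $D+X$ below degree $m$. On $\mathcal H_m$ it equals $I-\mathcal A^*$. Therefore

$$(D+X)\tilde z-(u-\bar u)=(\mathcal A-\eta(I))\,\tilde z_m,$$

where $\tilde z_m$ is the component of degree $m$. The right side has norm at most $(2+m\nu)^{1/2}\|\tilde z_m\|\le6\sqrt\Gamma\,\theta^{-m}$. Thus $\|z-\tilde z\|\le6\sqrt\Gamma\,\Lambda\theta^{-m}$, and (16) yields

$$\|z-z^\circ\|\le4000\,\Gamma^{7/2}\nu\le1. \tag{19}$$

*Step 4: moments.* Since $\mathrm Ez^\circ=0$ and $\langle z^\circ,u\rangle=1$, the first two claims follow from (19). For the third, use $M=N_M-\eta(N_M)$ and (14) to telescope:

$$\langle z^\circ,Mz^\circ\rangle=\langle u,N_Mu\rangle+\sum_{k<m}\langle z_k,\mathcal V_{N_M}z_k\rangle-\langle z_m,\eta(N_M)z_m\rangle.$$

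Because $\eta$ preserves order, $N_M$ and $\eta(N_M)$ have norm at most $\Gamma\|M\|$. By (16) and (18), the last two terms are at most $9\Gamma^3\nu\|M\|$ and $1296\,\Gamma^4\nu\|M\|$ in absolute value. By (18) and (19), replacing $z^\circ$ by $z$ costs at most $16000\,\Gamma^4\nu\|M\|$. The total is less than $\varepsilon_0\|M\|$. $\square$

To apply the lemma, put $\tilde H=S_T^{-1/2}H$ and

$$U=n^{-1/2}\big[\operatorname{diag}(x_1)T^{1/2},\dots,\operatorname{diag}(x_n)T^{1/2}\big],\qquad Z=\tilde HU,\qquad X=\begin{pmatrix}0&Z\\-Z'&0\end{pmatrix}.$$

Writing $x_i=P^{1/2}(g_{i1},\dots,g_{iq})'$, we have $Z=\sum g_\alpha Z_\alpha$ with $\alpha=(i,j)$. Let $\Phi(Y)=\mathrm E\,ZYZ'$ and $\Phi^*(Y)=\mathrm E\,Z'YZ$. These maps are adjoint for the trace inner product. Let $\mathcal M$ consist of the symmetric matrices $\operatorname{diag}(M_1,I_n\otimes M_2)$.

**Lemma 10.** (a) *For this $X$, $D=\operatorname{diag}(D_1,D_2)$ and $\hat B=UD_2^{-1}U'$, where*

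$$D_1=S_T^{-1/2}RS_T^{-1/2},\qquad D_2=I_n\otimes(I-T^{1/2}W_TT^{1/2}/n).$$

(b) *Let $S\ge0$, $\tilde S=S_T^{-1/2}SS_T^{-1/2}$ and $M=\operatorname{diag}(\tilde S,0)$. Then $N_M=\operatorname{diag}(N_1,I_n\otimes N_2)$, where*

$$T^{1/2}N_2T^{1/2}=F(S),\qquad N_1=\sum_{k\ge0}(\Phi\Phi^*)^k\tilde S=\tilde S+\tilde H\big(P\circ F(S)\big)\tilde H'.$$

(c) *Conditions (i)–(iii) hold with $\Lambda$ as in Section 3.1, $\Gamma=2\gamma$ and $\nu=\chi/n$.*

**Proof.** The map $\eta$ sends $\operatorname{diag}(M_1,Y)$ to $\operatorname{diag}(\Phi(Y),\Phi^*(M_1))$. Since $\mathrm E\operatorname{diag}(x_i)A\operatorname{diag}(x_i)=P\circ A$,

$$\Phi(I_n\otimes M_2)=\tilde H\big(P\circ(T^{1/2}M_2T^{1/2})\big)\tilde H',$$

$$\Phi^*(M_1)=I_n\otimes n^{-1}T^{1/2}\big(P\circ(\tilde H'M_1\tilde H)\big)T^{1/2}.$$

These formulas give the invariance of $\mathcal M$, the expression for $D$, and (i). In particular, the series $N_M$ converges. Eq. (8) gives $\hat B=UD_2^{-1}U'$. Written out by blocks, the identity $N_M=M+\eta(N_M)$ shows that $T^{1/2}N_2T^{1/2}$ solves (7), which proves (b).

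For (ii), take $S=S_T$ in (b). The range of $N_2$ lies in that of $T$, so $N_2\le(\gamma-1)I$ and $N_1\le\gamma I$. Also $\eta(\operatorname{diag}(0,I))\le\operatorname{diag}(I,0)$. Hence

$$N_I\le\operatorname{diag}(0,I)+2N_{\operatorname{diag}(I,0)}\le2\gamma I.$$

For (iii), write the vectors in blocks as $(y_\alpha,w_\alpha)$. The sum equals $\sigma_1+\sigma_2$, where

$$\sigma_1=\sum_{\alpha,\beta}(Z_\alpha w_\beta)'M_1(Z_\beta w_\alpha),\qquad \sigma_2=\sum_{\alpha,\beta}(Z_\alpha'y_\beta)'(I_n\otimes M_2)(Z_\beta'y_\alpha).$$

Only pairs belonging to the same member contribute to $\sigma_2$. Since $\sum_jZ_{ij}Z_{ij}'\le I/n$, the Cauchy–Schwarz inequality gives $|\sigma_2|\le n^{-1}\|M\|\sum|y_\alpha|^2$. Likewise, $\sum Z_\alpha'Z_\alpha\le(\delta/n)I$ gives $|\sigma_1|\le(\delta/n)\|M\|\sum|w_\alpha|^2$.

It remains to prove the last bound with $\kappa$ in place of $\delta$. Diagonalize $M_1=\sum\mu_kv_kv_k'$ in an orthonormal basis. Let $\Xi_k$ have rows $v_k'Z_\alpha$, and let $Y$ have columns $w_\alpha$. Then

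$$\sigma_1=\sum_k\mu_k\operatorname{tr}(\Xi_kY)^2=\sum_k\mu_k\operatorname{tr}(Y\Xi_k)^2.$$

As $|\operatorname{tr}A^2|\le\operatorname{tr}AA'$, we get $|\sigma_1|\le\|M\|\operatorname{tr}(YGY')$, where

$$G=\sum_k\Xi_k\Xi_k'=\big(\operatorname{tr}Z_\alpha Z_\beta'\big)_{\alpha\beta}=I_n\otimes n^{-1}P^{1/2}(T\circ J_T)P^{1/2}.$$

The norm of $G$ is $\kappa/n$, which completes the proof. $\square$

We fix $c=6.4\cdot10^5$. Then $\varepsilon=2\varepsilon_0$, and (10) allows Lemma 9 to be applied.

**Proof of Proposition 1.** *Part (a):* The right side of (6) is

$$\varphi(T)=C^{1/2}(I+Y_T)^{-1}C^{1/2},\qquad Y_T=C^{1/2}W_TC^{1/2}/n.$$

By the Schur product theorem, $W_T$ decreases in $T$. Hence $\varphi$ is increasing, and $t_0C\le\varphi(T)\le C$ for a fixed $t_0>0$. The iterates from $C$ therefore decrease to a solution.

For $0<t\le1$ we have $S_{tT}\ge tS_T$, so $Y_{tT}\le Y_T/t$ and

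$$\varphi(tT)\ge t\,C^{1/2}(tI+Y_T)^{-1}C^{1/2}\ge t\,\frac{1+\|Y_T\|}{t+\|Y_T\|}\,\varphi(T). \tag{20}$$

Given two solutions, let $t$ be the largest number in $(0,1]$ with $T_1\ge tT_2$. If $t<1$, then (20) contradicts maximality. Thus $T_1\ge T_2$, and uniqueness follows by symmetry.

*Part (b):* Eq. (6) gives $I-W_TT/n=(I+W_TC/n)^{-1}$. This implies (8), $\delta(T)<n$, and

$$n/(n-\delta(T))=1+\|Y_T\|. \tag{21}$$

Conversely, if $\delta(T)<n$, the matrix (8) equals $T^{1/2}(I-T^{1/2}W_TT^{1/2}/n)^{-1}T^{1/2}\ge0$. Substitution verifies (6).

*Part (c):* Put $t=1-\delta(C)/n=1-\|Y_C\|$. The first inequality in (20) gives $\varphi(tC)\ge tC$, so the iterates from $C$ stay above $tC$. Then $\|Y_T\|\le(1-t)/t$, and (21) gives $\delta(T)\le\delta(C)$.

*Part (d):* The linear part of (7) is the order-preserving map

$$\mathcal T(F)=n^{-1}T\big[P\circ\big(J_T(P\circ F)J_T\big)\big]T.$$

Let $\omega=\varrho(HK_T)=1-1/\varrho(R^{-1}S_T)$. From $J_TB_TJ_T\le\omega J_T$ and $TW_TT\le\delta T$ we get $\mathcal T(T)\le(\omega\delta/n)T$. Every solution has range inside that of $T$. On such symmetric matrices, $\mathcal T$ is a strict contraction for the norm $\min\{t\ge0:-tT\le F\le tT\}$. The Neumann series gives the claims, since for $S=S_T$ its first term is $TW_TT/n\le(\delta/n)T$. $\square$

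**Proof of Theorem 2.** Fix $f\in\mathbb R^q$, and put $k=K_T'f$, $p=f-H'k$, $\hat k=\hat K'f$ and $\hat p=f-H'\hat k$. The definitions of the gains give

$$Rk=HB_Tp,\qquad R\hat k=H\hat B\hat p. \tag{22}$$

Let $y=S_T^{1/2}(\hat k-k)$ and $w=-D_2^{-1}U'\hat p$. Then $\hat p=p-\tilde H'y$ and $\hat B\hat p=-Uw$. With (22), this gives

$$D_1y+Zw=-\tilde HB_Tp,\qquad -Z'y+D_2w=-U'p.$$

Take $u=(0,-U'p)$. Since $\mathrm E\,UU'=B_T$, we have $\bar u=(\tilde HB_Tp,0)$ and $\|u\|^2=p'B_Tp=f'\Omega_Tf$. Thus $z=(y,w)$ solves $(D+X)z=u-\bar u$.

The first bound of Lemma 9 gives $|\mathrm Ey|^2\le\varepsilon_0^2f'\Omega_Tf$, which proves (a).

For (b), Eq. (22) yields

$$f'\hat P^af=\hat p'\hat B(p+H'k)=z'u+\hat k'Rk=z'u+k'Rk+y'\tilde HB_Tp.$$

Here $|\tilde HB_Tp|\le\|u\|$. By the first two bounds of Lemma 9, the expectation differs from $\|u\|^2+k'Rk=f'P_T^af$ by at most $2\varepsilon_0\|u\|^2$.

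For (c), take $M=\operatorname{diag}(\tilde S,0)$, whose norm is at most $\lambda$. Then $z'Mz=(\hat k-k)'S(\hat k-k)$. Lemma 10(b) gives $\langle u,N_Mu\rangle=p'(P\circ F(S))p$, and the third bound of Lemma 9 applies. $\square$

**Proof of Corollary 3.** Expand $\hat K-K_0$ around $K_T$. By Theorem 2(a), the expected cross term in direction $f$ has absolute value at most

$$2\varepsilon(\lambda f'\Omega_Tf)^{1/2}(f'\Delta f)^{1/2}\le\varepsilon f'(\lambda\Omega_T+\Delta)f.$$

Theorem 2(c) now gives (12). The second claim follows from (2) with $K_0=K$ and $S=S_0$, for which $\Delta\le\Sigma(K_T)$. $\square$

**Proof of Theorem 4.** We have $H(I-\hat KH)=R\hat S^{-1}H$. By exchangeability of the members and independence of the $e_i$,

$$\operatorname{tr}MH(\mathrm E\hat V)H'=\mathrm E\,y'M_1y+\operatorname{tr}MH\,\mathrm E(\hat KR\hat K')H', \tag{23}$$

where $y=S_T^{1/2}\hat S^{-1}H(b\circ x_1)$ and $M_1=S_T^{-1/2}RMRS_T^{-1/2}\le I$.

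Apply Lemma 9 with $u=(\tilde H(\xi\circ x_1),0)$, for which $\|u\|^2=\operatorname{tr}(J_TP_\xi)$. The only non-zero part of $\bar u$ is $n^{-1/2}T^{1/2}W_T\xi$, in the block belonging to the first member. Eliminating the second component from $(D+X)z=u-\bar u$ shows that the first component $z^{(1)}$ satisfies

$$(D_1+ZD_2^{-1}Z')\,z^{(1)}=\tilde H\operatorname{diag}(x_1)(\xi+CW_T\xi/n)=\tilde H(b\circ x_1).$$

The matrix on the left is $S_T^{-1/2}\hat SS_T^{-1/2}$, so $z^{(1)}=y$. Consequently,

$$\mathrm E\,y'M_1y=\operatorname{tr}\Big[\tilde HP_\xi\tilde H'\sum_k(\Phi\Phi^*)^kM_1\Big]\pm\varepsilon_0\operatorname{tr}(J_TP_\xi). \tag{24}$$

The map $\Phi\Phi^*$ is self-adjoint, and $H(I-K_TH)=RS_T^{-1}H$. By Lemma 10(b), the main term in (24) therefore equals

$$\operatorname{tr}MH\,\Psi_T\big(P_\xi+P\circ F(HP_\xi H')\big)H'.$$

Next, (12) with $K_0=0$ and $S=R$ gives

$$\mathrm E\,\hat KR\hat K'=K_TRK_T'+\Psi_T\big(P\circ F(R)\big)\pm2\varepsilon P^a_T.$$

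Finally, $\operatorname{tr}MHP_T^aH'\le\operatorname{tr}R^{-1}HP^a_TH'=\operatorname{tr}(HK_T)$. Adding the two terms of (23) and using the linearity of $F$ completes the proof. $\square$

**Proof of Corollary 5.** For large $c'$ we have $t=1-\delta(C)/n\ge1/2$. Proposition 1(c) and (9) give

$$\gamma-1\le2\delta(C)/n\le1,\qquad \chi\le1+\delta(C),\qquad \Lambda\le2\varrho(R^{-1}S_C).$$

Hence (10) holds with $\varepsilon\le16c(1+\delta(C))/n$.

The analysis variance of $f$ under a forecast covariance $B$ is $\min_k\{(f-H'k)'B(f-H'k)+k'Rk\}$. This is increasing and concave in $B$, and the formula shows that $P_T^a\ge tP_C^a$. Theorem 2(b) gives the lower bound for $\mathrm E\hat P^a$, and Jensen's inequality gives the upper bound.

For the gain, write $B_C-B_T=B_C^{1/2}QB_C^{1/2}$ with $\|Q\|\le1-t$. Since $S_C\le2S_T$, we have $\|B_C^{1/2}J_TB_C^{1/2}\|\le2$. The identities

$$K_C-K_T=(I-K_CH)(B_C-B_T)H'S_T^{-1},$$

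$$I-K_TH=(I-K_CH)\{I+(B_C-B_T)J_T\}$$

then imply $(K_T-K_C)S_T(K_T-K_C)'\le2(1-t)^2\Omega_C$ and $\Omega_T\le4\Omega_C$. Apply (12) with $K_0=K_C$ and $S=S_T$, and use $\Psi_T(P\circ F(S_T))\le(\gamma-1)\Omega_T$ and $S_C\le2S_T$. $\square$

**Proof of Corollary 6.** Since $T\le C$, the Schur product bound of Section 3.1 gives $\|B_T\|\le\rho\|P\|$, $\|W_T\|\le s$ and $\kappa\le\rho s$. By (9) and (21), $\gamma\le2+\rho s$ and $\Lambda\le1+s\max(\rho,v)$. This proves the assertion about (10).

Further, $\lambda_0\le1+s$. Both $\Omega_T$ and $K_TRK_T'$ are at most $B_T$, so $\|K_TH\|^2\le\rho s$ and $\|\Sigma(K_T)\|\le(2+2\rho s+\rho)\|P\|$. Corollary 3 gives the uniform bound, and the statement about minimizers follows. $\square$

**Proof of Corollary 7.** Part (a) combines Proposition 1(b) and Theorem 2.

In (b), Eq. (13) reads $b=(I+CW_T/n)\mathbf 1$, so $\xi=\mathbf 1$. Let $x_0\sim\mathcal N_q(0,P)$ be independent of the ensemble. The quantity $\operatorname{tr}MH\,\mathrm E\Sigma(\hat K)H'$ is given by the right side of (23), with $x_0$ in place of $b\circ x_1$.

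Adjoin the Gaussian variables of $x_0$ with $A_\alpha=0$, and apply Lemma 9 with $u=(\tilde Hx_0,0)$, so that $\bar u=0$. This gives (24) again, with the same main term. The terms containing $\hat KR\hat K'$ cancel, so the difference is at most $2\varepsilon_0\operatorname{tr}(PJ_T)$.

Finally, $S_T^{-1}\le\lambda_0S_0^{-1}$ gives $\operatorname{tr}(PJ_T)\le\lambda_0\operatorname{tr}(HK)=\lambda_0\operatorname{tr}R^{-1}HP^aH'$, and $P^a\le\Sigma(\hat K)$ by (2). $\square$

**Proof of Proposition 8.** *Part (a):* Let the state be an $n\times n$ matrix all of whose rows equal one standard normal vector. Let $T$ be one for pairs of entries in the same row and zero otherwise. Let $H$ give orthonormal coordinates of the symmetric part of the state, and take $R=I$.

Then $B_T=I$ and $S_T=2I$. The matrix $W_T$ is diagonal, with entry $(1+1_{j=l})/4$ at position $(j,l)$. Hence $TW_TT=\frac{n+1}4T$, and (8) gives $C=\rho T$ with $\rho=4n/(3n-1)\le2$. In particular, $\gamma,\Lambda\le2$.

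Let $\hat G$ be the sample covariance of the $n$ normal vectors underlying the ensemble. On symmetric matrices, $\hat S$ acts as $Y\mapsto Y+\rho(Y\hat G+\hat GY)/2$, so $\hat S^{-1}$ sends $I_n$ to $(I+\rho\hat G)^{-1}$. Take $f=I_n/\sqrt n$. Since $H\hat P^aH'=I-\hat S^{-1}$,

$$f'\hat P^af=1-n^{-1}\operatorname{tr}(I+\rho\hat G)^{-1},$$

whereas $f'P^a_Tf=1/2$. By the Marchenko–Pastur law [20] with aspect ratio one, $n^{-1}\mathrm E\operatorname{tr}(I+t\hat G)^{-1}\to(\sqrt{1+4t}-1)/(2t)$ for $t>0$. As $\rho\to4/3$, the expectation of $f'\hat P^af$ tends to $1-\frac38(\sqrt{19/3}-1)=0.431\ldots$

*Part (b):* Let $k=2j-1$, and let $\mathsf e_1,\dots,\mathsf e_k$ be the standard basis of $\mathbb R^k$. Index the state by pairs $(l,L)$, where $1\le l\le k$ and $L$ is a $(j-1)$-subset of $\{1,\dots,k\}$. Put $x_{(l,L)}=g_l$ with $g\sim\mathcal N_k(0,I)$, and let $C$ have entries $1_{L=L'}$. Let $H$ send the basis vector $(l,L)$ to $j^{-1/2}\,\mathsf e_l\wedge\mathsf e_L$ in the exterior power $\bigwedge^j\mathbb R^k$, so that $r=\binom kj$. Take $R=\sigma^2I$ with $\sigma^2=2^{-n}$.

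Then $B_C=I$, $HH'=I$ and $S_C=(1+\sigma^2)I$. The matrix $W_C$ is diagonal with entries $1_{l\notin L}/\{j(1+\sigma^2)\}$, so $\delta(C)=1/(1+\sigma^2)$.

The range of $H\hat BH'$ is spanned by the vectors $g^{(i)}\wedge\mathsf e_L$, where $g^{(1)},\dots,g^{(n)}$ generate the ensemble. Hence the symmetric matrix $H\hat K$ vanishes on the $j$th exterior power of the orthogonal complement of the $g^{(i)}$. That space has dimension at least $\binom{k-n}j$. Since $\binom{k-n}j/\binom kj\to2^{-n}$ as $j\to\infty$, we can choose $j$ so that the dimension is at least $2^{-n-1}r$.

As $HK_C=I/(1+\sigma^2)$, the left side of the claimed inequality is at least $2^{-n-1}r/(1+\sigma^2)$. The result follows from $\operatorname{tr}H\Omega_CH'=r\sigma^4/(1+\sigma^2)^2$. $\square$
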